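# How Many Reroutes Does a Self-Consistent Memory Tree Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Contextual Memory Tree (Sun et al., 2019) repairs itself by removing and reinserting $d$ memories per insertion. It is known to run in logarithmic time for constant $d$, and to become self-consistent as $d\to\infty$, under assumptions on its learners. We show that no rerouting policy achieves both in the worst case. Our model covers randomized controllers that store each memory once and answer a query from one leaf of size at most $\sqrt n$. Retraining routers, splitting leaves, and adding or removing empty branches are free, but rotations are not.

For every router class of finite VC dimension on an infinite key space, self-consistency at depth $O(\log n)$ requires $\Omega(\log n)$ reroutes per insertion. For linear routers we determine the trade-off up to constants. If the depth is $D\ge 9\log n$ and a fraction $\delta\in[n^{-1/2},1/2]$ of the memories may be lost, the optimal value of $1+d$ is $\Theta(1+L/\log(D/L))$, where $L=\log(1/\delta)$. The upper bound holds for any routers that can bisect a finite set. The lower bound holds for any fixed class of finite VC dimension, with $\log^4$ in place of $\log$.

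## 1 Introduction

A memory system should be able to find what it has stored. Sun et al. (2019) call this *self-consistency*. Their Contextual Memory Tree (CMT) keeps memories in the leaves of a binary tree and directs queries with a learned classifier, or *router*, at each internal node. Routers change as the tree balances itself, and old memories become unreachable. The remedy is **Reroute**, which removes one memory and inserts it again.

Their analysis leaves the necessary rate of rerouting open. With $d$ reroutes per insertion and balanced routers, an insertion takes $O(d\log n)$ time. Self-consistency is proved only in the limit $d\to\infty$. One might hope that a better learner, or a better choice of memories to reroute, would make constant $d$ suffice.

We prove that neither helps on worst-case sequences. The obstruction does not involve rewards or optimization error. It applies to a controller that may set every router to any member of its class at any time, and it needs only that the class have finite VC dimension and the key space be infinite. Linear routers, polynomial routers of fixed degree, and ReLU networks of fixed architecture are all covered. Table 1 gives three consequences.

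| Requirement | Linear routers (tight) | Any fixed class of finite VC dimension |
|---|---|---|
| Depth $C\log n$, no error | $d=\Theta(\log n)$ | $d=\Omega(\log n)$ |
| Depth $C\log n$, constant $d$ | error $(\log n)^{-\Theta(d)}$ | error $\ge\exp(-O((\log\log n)^4))$ |
| No error, constant $d$ | depth $n^{\Theta(1/d)}$ | depth $\ge\exp(\Omega(\log^{1/4}n))$ |

*Table 1: The best worst-case guarantees in the model of §2.1, on an infinite key space. Here $C\ge9$ is a constant, and "constant $d$" means a fixed $d\ge16$.*

### 1.1 Existing Approaches

Among **memory trees**, CMT guarantees balance when its routers have bounded training error, but gives no rate for self-consistency. Eigen Memory Trees (Rucker et al., 2022) freeze their routers. This gives exact self-consistency and gives up a worst-case depth guarantee. We know of no earlier lower bound on rerouting.

The closest lower bounds concern **online list labeling**, in which ordered items receive order-preserving labels and each label change is charged. With polynomially many labels, deterministic algorithms need $\Omega(\log n)$ changes per item (Dietz et al., 2004; Babka et al., 2012). Bulánek et al. (2013) proved the same for randomized algorithms. Babka et al. (2019) extended the deterministic bound to larger label sets, matching an algorithm of Bulánek et al. (2015). The more recent advances of Bender et al. (2022, 2024) concern nearly linear label ranges.

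A root-to-leaf path resembles a label, but those bounds do not apply here, for three reasons:

- When CMT deletes an empty leaf, every path in the sibling subtree changes at no cost.
- General routers need not preserve any order.
- We allow errors.

Conversely, a labeling algorithm is a controller with threshold routers. Theorem 3.2 therefore implies the $\Omega(\log n)$ labeling bound and its extension to large label sets, for randomized algorithms as well.

**Partial rebuilding** keeps a tree balanced by moving $O(\log n)$ items per insertion (Overmars, 1983; Galperin & Rivest, 1993). Bressan et al. (2023) apply it to decision trees. Our upper bound combines it with the counter schedule of Bentley & Saxe (1980), so that the cost depends on the permitted error.

Two **proof techniques** are also borrowed. Charging disjoint costs to different time scales follows Pătraşcu & Demaine (2006). Using Ramsey's theorem to impose an order on keys follows Yao (1981) and Alon et al. (2019). The form we need, Lemma A.2, is the standard alternation bound of model theory (Simon, 2015).

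## 2 Rerouting Controllers

### 2.1 Data Structures

Let $\mathcal X$ be a key space and $\mathcal G$ a class of routers $g:\mathcal X\to\{-1,1\}$. Keys are distinct, and we identify a memory with its key. A *controller* maintains a binary tree with a router from $\mathcal G$ at each internal node. Each memory is stored in one leaf or on a waiting list.

The controller receives $n$ keys, one at a time. It places each new key wherever it likes, and then performs any sequence of the following operations.

1. Replace a router by any member of $\mathcal G$.
2. Split a leaf in two, dividing its memories in any way.
3. Insert an internal node above any node, with a new empty leaf as its other child.
4. Delete an empty leaf and put its sibling in place of their parent.
5. **Reroute:** move one memory to any leaf or to the waiting list.

Only Reroute is charged. Once an insertion has been processed, every leaf must hold at most $B$ memories. The controller may be randomized, may know $n$, and has unlimited computation. CMT is such a controller with $B=O(\log n)$.

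**Definition 2.1.** A memory is *retrievable* if the routers send its key to the leaf storing it, and this leaf has depth at most $D$. Otherwise it is *lost*. A *$(D,\delta,d)$-controller* satisfies two conditions on every fixed sequence of $n$ keys:

- the expected number of reroutes is at most $dn$;
- for each $t$, the expected number of lost memories after insertion $t$ is at most $\delta t$.

A self-consistent tree of depth $D$ has no lost memories. Logarithms are binary. Throughout, $n\ge4$, $B$ is an integer in $[1,\sqrt n]$, $0\le\delta\le1/2$, and $D\ge\log(n/B)$. We write

$$L=\log\min\{1/\delta,\sqrt n\},\qquad S=D-\log(n/B).$$

Thus $L$ measures the required reliability, and $S$ is the depth available beyond that of a perfectly balanced tree. Note that $L\ge1$ and $S+L\le D$.

### 2.2 Algorithms

Say that $\mathcal G$ *bisects* if, for every finite $Y\subseteq\mathcal X$ with $|Y|\ge2$, some router sends at most $\lceil|Y|/2\rceil$ keys each way. Affine threshold functions on $\mathbb R^p$, which we call *linear routers*, bisect. To *rebuild* a subtree is to replace it by one obtained by recursively bisecting its memories.

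Fix an integer $b\ge2$, and let $\pi(t)$ be the largest power of $b$ dividing $t$.

> **Algorithm 1: ScheduledInsert** (the $t$-th memory)
>
> 1. Put the memory on the waiting list.
> 2. If $b\,\pi(t)\le\delta t$, return.
> 3. Assign each waiting memory to the leaf that the routers select.
> 4. Call a node *dense* if at least half of its memories are among the last $\pi(t)$ inserted.
> 5. Rebuild the subtree of every dense node that has no dense proper ancestor.

Rebuilding continues down to single memories. The controller presents each maximal subtree with at most $B$ memories as one leaf.

## 3 Properties

### 3.1 Lower Bounds

Our main result applies to every class of finite VC dimension. Below, $c>0$ is an absolute constant.

**Theorem 3.1** (Finite VC dimension). *If $\mathcal X$ is infinite and $\mathcal G$ has VC dimension $V<\infty$, then every $(D,\delta,d)$-controller satisfies*

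$$1+d\ \ge\ \frac{c\,L}{\log^4(2+V+D/L)}.$$

The proof is in §A.3–A.5. For fixed $V$, depth $O(\log n)$ and error $n^{-\Omega(1)}$, it gives $d=\Omega(\log n)$. Letting $V$ grow polylogarithmically in $n$ costs only a factor $(\log\log n)^4$.

The difficulty is that a router able to cut out an interval can move a growing cluster of keys near the root while the cluster is still cheap to move. Our sequence grows many candidate clusters at once, too many for the upper routers to distinguish. It then discloses the real one a bit at a time, so the controller never knows which small set of memories is worth moving.

For linear routers, a shorter argument gives a sharper bound.

**Theorem 3.2** (Linear routers). *For linear routers on $\mathbb R^p$, in any dimension $p\ge1$, every $(D,\delta,d)$-controller satisfies*

$$1+d\ \ge\ \frac{c\,L}{\log(2+S/L)}.$$

*The hard keys lie on a line, at positions specified by $O(D)$ bits.*

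The proof is in §A.2.

### 3.2 A Matching Upper Bound

**Theorem 3.3** (Scheduled rebuilding). *If $\mathcal G$ bisects and $S\ge16L$, then Algorithm 1 with $b=\lfloor S/(8L)\rfloor$ is a deterministic $(D,\delta,d)$-controller with*

$$d\le 8+\frac{4L}{\log b}.$$

The proof is in §A.6. For linear routers and $S\ge16L$, the optimal $1+d$ is therefore $\Theta(1+L/\log(S/L))$. For every fixed bisecting class of finite VC dimension on an infinite key space, exact self-consistency at depth $C\log n$, with constant $C\ge9$, costs $\Theta(\log n)$ reroutes per insertion. The upper bound is amortized and makes no claim about reward.

### 3.3 Computational Time

Sun et al. obtain their time bound for *$K$-balanced* trees, in which each child holds at least a $1/K$ fraction of its parent's memories. In such trees reroutes are also individually expensive.

**Corollary 3.4.** *Fix $K$ and a class of finite VC dimension on an infinite key space. Suppose that a controller keeps all memories in a $K$-balanced tree and performs each Reroute by descending from the root. If $\delta\le n^{-\Omega(1)}$, then on some sequence its expected amortized insertion time is $\Omega(\log^2n)$.*

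The proof is in §A.7.

## 4 Ablation Analysis

The lower bounds fail if any one of the following hypotheses is dropped.

**Finite VC dimension.** With unrestricted routers, the $t$-th memory can occupy the $t$-th leaf of a fixed balanced tree. No reroutes are needed.

**A large key space.** If all keys lie in $\{1,\dots,n^C\}$, a fixed threshold tree of depth $\lceil C\log n\rceil$ suffices.

**No free rotations.** For keys on a line, an AVL tree is shallow and self-consistent. Our results thus limit repair by moving individual memories. They are not lower bounds for arbitrary pointer structures.

We also make no claim about structures that duplicate memories or search several leaves, or about i.i.d. keys.

## 5 Conclusion

With a fixed router class of finite VC dimension on an infinite key space, constant rerouting cannot provide both logarithmic depth and self-consistency on all sequences. When the routers can bisect, logarithmically many reroutes are necessary and sufficient. For linear routers the trade-off with depth and error is tight whenever $S\ge16L$. For general classes, we do not know whether the exponent $4$ in Theorem 3.1 can be lowered to $1$.

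## A Theorems and proofs

### A.1 Persistence and accounting

For memories $x,y,w$ stored in the tree, write $xy|w$ if some subtree stores $x$ and $y$ but not $w$. Any two subtrees are nested or disjoint, which gives two rules.

- **(T1)** If $xy|w$ and $yy'|w$, then $xy'|w$. The two subtrees intersect, so take the larger.
- **(T2)** If $xy|w$ and $ww'|x$, then $xy|w'$. Neither subtree contains the other, so they are disjoint.

**Lemma A.1** (Persistence). *The relation $xy|w$ remains true until one of $x,y,w$ is rerouted.*

*Proof.* Take a subtree witnessing the relation. Operations 1–3 do not change the memories below an existing node. If operation 4 deletes the subtree's root, the promoted child stores the same memories. Inserting or rerouting other memories does not affect $x,y,w$. ∎

Both lower bounds use a random sequence of $n'\in[n/2,n]$ keys, independent of the controller's coins and padded to length $n$ with fresh keys. The guarantees of Definition 2.1 then hold in expectation over the sequence too.

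Each of the $n'$ keys is assigned $k$ disjoint time windows. Let $\varepsilon_j$ be the expected fraction of these keys that are rerouted during their $j$-th window. Then

$$\sum_{j=1}^k\varepsilon_j\le \frac{dn}{n'}\le 2d.\tag{1}$$

The constructions insert keys into half-open subintervals of $[0,1)$ whose endpoints lie on a fixed grid, of spacing $\eta$ say. The $t$-th key is the left endpoint of its interval plus $t\eta/(n+1)$. Keys are therefore distinct, and only finitely many positions can occur.

### A.2 Linear routers

Here we prove Theorem 3.2. Identify $[0,1)$ with a line segment. The *cell* of a node is the set of points of the segment routed through it. Every cell is an interval.

**Parameters.** Let $b\ge2$ be the least integer with $b/\log(3b)\ge64(1+S/L)$. Then $\log(3b)=O(\log(2+S/L))$. If $L<10+2\log(3b)$, the claimed inequality is trivial for small $c$. Otherwise put

$$k=\left\lfloor\frac{L-5}{\log 3b}\right\rfloor\ge\frac{L}{2\log 3b},\qquad m=\left\lfloor\frac{n}{(3b)^k}\right\rfloor .$$

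These choices give

$$kb\ge32(S+L),\qquad m\ge16\,n2^{-L}\ge16\max\{\delta n,B\}.\tag{2}$$

**The sequence.** A level-$0$ block in an interval inserts $m$ keys there. A level-$j$ block in $I_1$ has $b$ *rounds*. Round $r$ cuts $I_r$ into five equal parts and runs level-$(j-1)$ blocks in parts 1, 3 and 5, one after another. A fresh fair coin then selects part 2 or part 4 as $I_{r+1}$.

The sequence is one level-$k$ block in $[0,1)$. We may take $\eta=5^{-kb}$. Minimality of $b$ gives $kb=O(S+L)$, so positions have $O(D)$ bits.

A key's $j$-th window runs from the end of its level-$j$ round to the end of its level-$j$ block. For a round $Q$ at level $j$, let $\varepsilon_Q$ be the expected fraction of its keys rerouted in this window.

**Earlier rounds force ancestors.** Fix the place of a level-$0$ block $X$ in the recursion, and let $t$ be the time at which it ends. A round is *ancestral* if it belongs to a block containing $X$ and precedes that block's round containing $X$. The part selected after an ancestral round contains $X$ and all later ancestral rounds.

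For an ancestral round $Q$, draw independent uniform keys $e_1<e_2<e_3$ from its three sub-blocks. Call $Q$ *good* if the following hold.

1. Its coin selects part 2 if $e_1e_2|e_3$ holds at the end of $Q$, and part 4 otherwise.
2. The three keys are not all in one leaf at the end of $Q$.
3. None of them is rerouted between the end of $Q$ and time $t$.
4. All three are retrievable at time $t$.

Suppose that $Q$ is good. By conditions 2–4, at the end of $Q$ all three keys are in the tree, and some subtree stores exactly two of them. This relation persists to time $t$. It cannot be $e_1e_3|e_2$, because cells are intervals and the keys are retrievable. By condition 1, at time $t$ some node $v_Q$ has a cell that contains the selected part and misses a key of $Q$.

These nodes are distinct, since the cell of $v_Q$ contains all keys of later ancestral rounds. None is the root. All of their cells contain the interval of $X$, so they lie on one path. If $Z$ ancestral rounds are good, every retrievable key of $X$ is thus stored below one node of depth at least $Z$. There are at most $B2^{D-Z}$ such keys.

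Let $\mathcal E$ be the event that at least $m/2$ keys of $X$ are retrievable at time $t$. On $\mathcal E$,

$$Z\le D-\log\frac{m}{2B}=S+\log\frac{2n}{m}\le S+L.\tag{3}$$

**Counting.** Condition 1 has probability $1/2$. Conditions 2, 3 and 4 fail with probability at most $B/m$, $3\varepsilon_Q$ and $\delta n/m$, respectively. The event $\mathcal E$ fails with probability at most $2\delta n/m$. By (2),

$$\Pr[Q\text{ is good and }\mathcal E\text{ holds}]\ge\tfrac14-3\varepsilon_Q .$$

Sum over ancestral rounds and average over $X$. At level $j$, the average number of ancestral rounds is $(b-1)/2$, and the average sum of their $\varepsilon_Q$ is at most $b\varepsilon_j$. By (1) and (3),

$$S+L\ge\frac{k(b-1)}8-3b\sum_j\varepsilon_j\ge\frac{kb}{16}-6bd.$$

Since $S+L\le kb/32$, we obtain $d\ge k/192$. ∎

### A.3 Routers with few sign changes

**Lemma A.2.** *If $\mathcal X$ is infinite and $\mathcal G$ has VC dimension $V$, there is an infinite sequence of distinct keys along which every router changes sign at most $2V$ times.*

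*Proof.* Start with any infinite sequence of distinct keys. Color each increasing $(V+1)$-tuple by a sign pattern that no router realizes on it. By Ramsey's theorem, all tuples of some infinite subsequence have the same color.

If a router changed sign $2V+1$ times on this subsequence, it would alternate on $2V+2$ keys. Divide these into $V+1$ consecutive pairs. Choosing one key from each pair realizes any pattern, including the forbidden one. ∎

Embed the finitely many possible positions of our construction into this sequence, preserving order. We may then treat keys as points of $[0,1)$. Among any pairwise disjoint intervals, each router is nonconstant on at most $s=2V$.

### A.4 The hard sequence for finite VC dimension

**Parameters.** Let $\lambda=\log(2+V+D/L)$ and $\ell=\lceil C_0\lambda\rceil$, for a large absolute constant $C_0$. Set

$$h=2^\ell,\quad \gamma=12\ell,\quad \theta=2^\gamma=h^{12},\quad P=\theta^{\ell+1},\quad R=4h\gamma\ell+h.$$

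For large $C_0$ we have $R\le5h\gamma\ell\le h^2$ and $\log(PR)\le13\ell^2$. If $L<78\ell^2$, Theorem 3.1 is trivial for small $c$. Otherwise put

$$k=\left\lfloor\frac{L}{13\ell^2}\right\rfloor-2\ge\frac{L}{26\ell^2},\qquad m=\left\lfloor\frac n{(PR)^k}\right\rfloor,\qquad \sigma_j=mP^j,\qquad M=\frac{8D}k .$$

Since $M\le208\ell^22^\lambda$, a large $C_0$ ensures

$$(PR)^{k+2}\le2^L,\qquad m\ge B,\qquad s\le h,\qquad 20\gamma\ell M<h.\tag{4}$$

**Blocks.** Insertions are grouped into *ticks*. The keys of a tick are inserted from left to right and are called *live* during that tick.

A level-$0$ block in an interval lasts one tick and inserts $m$ keys there. A level-$j$ block in an interval $J$ has $R$ *steps*. Each step runs $P$ level-$(j-1)$ blocks simultaneously, with independent randomness, in disjoint subintervals of $J$. A level-$j$ block therefore lasts $R^j$ ticks and inserts $\sigma_j$ keys per tick.

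The whole sequence is one level-$k$ block, so $n'=\sigma_kR^k$. A key's $j$-th window runs from the end of its level-$(j-1)$ block to the end of its level-$j$ block. It remains to say which subintervals each step uses.

**Addresses.** A block in $J$ draws independent uniform digits $\beta_1,\dots,\beta_h,\tau_1,\dots,\tau_h$ from $\{0,\dots,\theta-1\}$. Each digit has $\gamma$ bits, all initially *hidden*. A digit string $\alpha$ names a subinterval $J(\alpha)$ by base-$\theta$ subdivision. The block uses the addresses

$$A_i=\beta_1\cdots\beta_{i-1}\tau_i,\qquad Z_i=\beta_1\cdots\beta_i .$$

If $\alpha$ currently has $e$ hidden bits, there are $2^e$ *candidates* for $J(\alpha)$. A *step on $\alpha$* cuts each candidate into $P/2^e$ equal parts and runs a sub-block in every part. The inserted keys thus depend only on disclosed bits.

**The schedule.** The block has $2h$ *markers*, named $y_1,\dots,y_h,w_1,\dots,w_h$. To *refresh* a marker at $\alpha$ is to perform two steps on $\alpha$: first a *deposit*, then a *probe*.

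> **Build**$(f,r)$
>
> 1. If $f=r$, return. Otherwise let $a=(f+r-1)/2$.
> 2. Run Build$(f,a)$, then Build$(a+1,r)$.
> 3. Repeat the following *pass* $\gamma$ times:
>    - for $i=f,\dots,r$, refresh $y_i$ at $Z_r$ and then $w_i$ at $A_i$;
>    - disclose the next bit of $\beta_a$.

The block runs Build$(1,h)$ and then makes $h$ *final probes* on $Z_h$. Each index $i$ takes part in the passes of $\ell$ calls, so there are $R$ steps in all. The schedule has three properties.

**(F1)** The digits $\tau_i$ and $\beta_h$ are never disclosed. During the passes of Build$(f,r)$, the digit $\beta_r$ is entirely hidden, because either $r=h$ or it belongs to an enclosing call. Among $\beta_1,\dots,\beta_{r-1}$, only the digits of the at most $\ell$ calls in progress have hidden bits. In particular, $2^e$ always divides $P$.

**(F2)** The address of $w_i$ never changes. The address of $y_i$ changes only in the first pass of a call with $i\le a$, and then from $Z_a$ to $Z_r$. During the refreshes of that pass, $\beta_a$ is entirely hidden.

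**(F3)** From a refresh of a marker to the end of its next refresh, or to the end of the block if there is none, at most one bit of the former address is disclosed. Indeed, one bit is disclosed at the end of the pass. Any other disclosures in between come from a sibling call to the right, whose digits do not occur in this address.

### A.5 Proof of Theorem 3.1

**Dividing depth among levels.** At the end of a tick, let $W(v)$ be the number of retrievable live keys stored below node $v$. For a key $x$ that is retrievable at the end of its own tick, define at that time

$$H_j(x)=\sum_{\substack{v\text{ on the path to }x\\ W(v)>\sigma_{j-1}}}\min\left\{1,\frac{\theta\sigma_j}{W(v)}\right\},\qquad 1\le j\le k.$$

If $x$ is lost at that time, put $H_j(x)=0$.

Leaves have $W\le B\le\sigma_0$, so at most $D$ nodes contribute. Fix one, and let $j^*$ be the largest level to which it contributes. Levels $j^*$ and $j^*-1$ receive at most $1$ each. A level $j\le j^*-2$ receives at most $\sigma_{j+1}/\sigma_{j^*-1}=P^{j+2-j^*}$. Hence $\sum_jH_j(x)\le4D$.

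It follows that at least $k/2$ levels satisfy

$$\mathbb E\,H_j(x)\le M\quad\text{for a uniformly random one of the }n'\text{ keys}.\tag{5}$$

We show that every such level has $\varepsilon_j>1/(80\gamma\ell)$. By (1), this gives $d\ge k/(320\gamma\ell)=\Omega(L/\ell^4)$ and proves the theorem. Fix a level $j$ satisfying (5), and suppose for a contradiction that $\varepsilon_j\le1/(80\gamma\ell)$.

**Sampling a block.** Choose a uniformly random level-$j$ block, with interval $J$. The following further choices are made independently and only for the analysis.

- At a deposit on $\alpha$, assign to the marker a uniform key among those that the step inserts in the true interval $J(\alpha)$. We call $\alpha$ the address of this key.
- At a probe on $\alpha$, choose a uniform tick of the step. The end of this tick is the probe's *observation*. Choose a uniform live key $x$ in the true interval $J(\alpha)$, called the *probe key*.

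A marker key is *in service* from the end of its deposit through the observation in that marker's next refresh. If there is no next refresh, it serves to the end of the block.

The *history* at a given time consists of the controller's coins and all bits disclosed so far, in all blocks. It determines the keys and the trees up to that time. Condition on the history, the starting tick of the sampled block, and the observation ticks. The block is still uniform among those running simultaneously with it, and its hidden bits are still independent and uniform. This has two consequences.

**(U1)** At an observation, the probe key is uniform over all $\sigma_k$ live keys.

**(U2)** Given also the block, a marker key in service is uniform over all or half of the keys of its deposit, by (F3). Without conditioning on the block, it is uniform over a set of at least $\sigma_k/2$ keys.

Each of the $R$ step indices accounts for a $1/R$ fraction of all keys. So (U1) and (5) give

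$$\sum_{\text{probes}}\mathbb E\,H_j(x)\le RM.\tag{6}$$

**Most markers stay in place.** Call $i$ *clean* if no key of $y_i$ or $w_i$ is rerouted while in service.

Apply (U2) at the end of a marker key's service. The probability that it has been rerouted in service is at most twice the expected fraction of its deposit's keys rerouted in their $j$-th window. Summing over deposits, the expected number of indices that are not clean is at most $2R\varepsilon_j\le h/8$. Thus

$$\Pr[\text{at least }h/2\text{ indices are clean}]\ge3/4.\tag{7}$$

**What a probe sees.** Consider a probe on $\alpha$ whose key $x$ is retrievable, and a possibly empty prefix $\alpha'$ of $\alpha$. Every candidate for $J(\alpha')$ contains the same number $\sigma$ of live keys, where $\sigma_{j-1}\le\sigma\le\sigma_j$.

Relative to $\alpha'$, call a node *heavy* if $W(v)\ge\sqrt\theta\,\sigma$, and *light* otherwise. Leaves are light. Let $u(\alpha')$ be the highest light node on the path to $x$.

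**Lemma A.3.** *With probability at least $3/4$, the following hold at every observation.*

*(a) The probe key and all marker keys in service are retrievable.*

*(b) For every prefix $\alpha'$ of the probed address $\alpha$, all retrievable keys in $J(\alpha')$ are stored below $u(\alpha')$.*

*(c) Suppose that the last digit of $\alpha'$ is entirely hidden. Let $w$ be a marker key in service whose address involves neither this digit nor any later digit of $\alpha$. Then $w$ is not stored below $u(\alpha')$.*

In (c), "involves" refers to the variables $\beta_i,\tau_i$, not to their values.

*Proof.* For (a), there are at most $R$ observations, each concerning at most $2h+2\le R$ keys. By (U1) and (U2), each key is lost with probability at most $2\delta n'/\sigma_k=2\delta R^k$. By (4) and $\delta\le2^{-L}$, the total is at most $2\delta R^{k+2}\le2/h$. In the remaining two parts we count only failures in which $x$ is retrievable.

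For (b), fix a probe and a prefix, and condition on the history. The candidates for $J(\alpha')$, over all simultaneous blocks, are disjoint. They partition the live keys into groups of size $\sigma$. If every heavy router is constant on the candidate containing $x$, then all keys of this candidate are routed to $u(\alpha')$, and (b) holds.

Each heavy router is nonconstant on at most $s$ candidates. By (U1), the conditional failure probability is at most

$$\frac{s\sigma}{\sigma_k}\,\#\{v\text{ heavy}\}
=\mathbb E_x\Bigg[\mathbf 1[x\text{ retrievable}]\sum_{\substack{v\text{ heavy}\\ \text{on the path to }x}}\frac{s\sigma}{W(v)}\Bigg]
\le\frac{s}{\sqrt\theta}\,\mathbb E_xH_j(x).$$

The inequality holds because a heavy node satisfies $W(v)>\sigma_{j-1}$ and $\sigma/W(v)\le\theta^{-1/2}\min\{1,\theta\sigma_j/W(v)\}$. Sum over the at most $h+1$ prefixes and over probes. By (4) and (6), the total is at most $(h+1)sRM/h^6\le2/h$.

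For (c), let $\alpha''$ be $\alpha'$ without its last digit. Condition on the history, the block, the value of $\alpha''$, and $w$. By the assumption on $w$, the hidden bits of the remaining digits of $\alpha$ are still uniform. So $x$ is uniform over the $\theta\sigma$ live keys in $J(\alpha'')$.

The key $w$ lies below at most one maximal light node, and that node stores fewer than $\sqrt\theta\,\sigma$ retrievable live keys. Failure requires $x$ to be one of them, so it has probability at most $\theta^{-1/2}=h^{-6}$. There are at most $hR^2\le h^5$ choices of probe, prefix and marker key, for a total of at most $1/h$.

The three totals add up to $5/h\le1/4$. ∎

**Clean markers force a long path.**

**Lemma A.4.** *If the conclusions of Lemma A.3 hold, then at every final probe, $H_j(x)$ is at least the number of clean indices.*

*Proof.* We use a marker's name for its current key, switching to the new key at the observation in each refresh. Fix clean indices $i<i'$. We show that

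$$y_{i'}\,w_{i'}\mid w_i\tag{8}$$

becomes true and then remains true to the end of the block.

Consider the call Build$(f,r)$ with $f\le i\le a<i'\le r$, and the probe for $w_{i'}$ in its first pass. The probed address $A_{i'}$ has the prefix $Z_a$, and $\beta_a$ is entirely hidden. Both $y_{i'}$ and $w_{i'}$ lie in $J(Z_a)$. The marker $w_i$ has already been refreshed, and its address involves only $\beta_1,\dots,\beta_{i-1},\tau_i$. By (a)–(c), the node $u(Z_a)$ witnesses (8).

Between observations, (8) persists by cleanliness and Lemma A.1. It remains to check the three kinds of switch.

- *A new key for $w_{i'}$.* The old and new keys both lie below $u(A_{i'})$. The key $w_i$ does not, because its address does not involve $\tau_{i'}$. Apply (T1).
- *A new key for $y_{i'}$.* Let $Z_{r'}$ be the old address, so $r'\ge i'$. By (F1) and (F2), it is a prefix of the new address, and $\beta_{r'}$ is entirely hidden. The old and new keys both lie below $u(Z_{r'})$. The key $w_i$ does not, because its address involves no $\beta_q$ with $q\ge r'$. Apply (T1).
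- *A new key for $w_i$.* The old and new keys both lie below $u(A_i)$. The key $y_{i'}$ does not, because its address does not involve $\tau_i$. Apply (T2).

Now consider a final probe, with key $x$. Every $y_{i'}$ has address $Z_h$, and no $A_i$ involves $\beta_h$. Hence $u(Z_h)$ stores $x$ and every $y_{i'}$, but no $w_i$. With (8) and (T1), this gives $x\,w_{i'}|w_i$ for all clean $i<i'$. Let $v_i$ be the lowest common ancestor of $x$ and $w_i$. The nodes $v_i$, for clean $i$, are therefore distinct.

Each $v_i$ is a proper ancestor of $u(Z_h)$, so $W(v_i)>\sigma_{j-1}$. By (b) for the empty prefix, both $x$ and $w_i$ lie below $u(\varnothing)$, so $W(v_i)<\sqrt\theta\,\sigma_j$. Each of these nodes thus contributes $1$ to $H_j(x)$. ∎

By (7) and Lemmas A.3 and A.4, with probability at least $1/2$ all $h$ final probes have $H_j(x)\ge h/2$. Then (6) gives

$$h^2/4\le RM\le5h\gamma\ell M.$$

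So $h\le20\gamma\ell M$, contradicting (4). This proves Theorem 3.1. ∎

### A.6 Scheduled rebuilding

Here we prove Theorem 3.3. Call $t$ *active* if $b\,\pi(t)>\delta t$. For active $t$, let $t^-=t-\pi(t)$, and let $N_t$ be the set of memories inserted in $(t^-,t]$.

Either $t^-=0$ or $t^-$ is active, since $\pi(t^-)\ge\pi(t)$. Hence all memories waiting at time $t$ belong to $N_t$. Also, $N_{t'}\subseteq N_t$ for every active $t'\in(t^-,t)$.

We first analyze the tree whose leaves hold single memories. A leaf assigned a waiting memory is dense, so every waiting memory enters through a rebuild.

**Error.** Rebuilding keeps all memories in the tree correctly routed. Given $t$, let $b^j$ be the largest power of $b$ that is at most $\max\{1,\delta t\}$. The last multiple of $b^j$ up to $t$ is active. So at most $b^j-1\le\delta t$ memories are waiting.

**Reroutes.** A rebuild costs one reroute per memory: grow an empty copy of the new subtree beside the old one, move the memories, and delete the emptied leaves. The subtrees rebuilt at time $t$ are disjoint and dense, so together they cost at most $2\pi(t)$.

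For each $j$ with $b^j\le n$, the active times with $\pi(t)=b^j$ contribute at most $\min\{n,b^{j+1}/\delta\}$ to $\sum\pi(t)$. The values of $j$ with $b^{j+1}\le\delta n$ contribute at most $2n$ together. The number of other values is at most

$$\kappa=\log_b\min\{1/\delta,n\}+2\le\frac{2L}{\log b}+2.$$

Thus $d\le2(\kappa+2)\le8+4L/\log b$.

**Depth.** Let $q(t)$ be the sum of the base-$b$ digits of $t$, so that $q(t)=q(t^-)+1$. Let $n_t(v)$ count the memories below $v$. We claim that after every active time $t$,

$$n_t(v)-1\le n\,2^{\,2q(t)-\operatorname{depth}(v)}\quad\text{for all }v.\tag{9}$$

Bisection at least halves $n_t(v)-1$. Within a rebuilt subtree it therefore suffices to check (9) at its root. In particular, (9) holds when the whole tree is rebuilt, as it is when $t^-=0$.

Otherwise, let $v$ lie outside all subtrees rebuilt at time $t$. Neither $v$ nor any ancestor is dense. No position on the path to $v$ was the root of a rebuild during $(t^-,t)$. Indeed, the highest such position would have held at least half of its memories from $N_t$ when rebuilt. It would have gained only memories of $N_t$ afterwards, and so would be dense now.

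Hence $v$ existed at time $t^-$ and held exactly its present memories outside $N_t$. Since $v$ is not dense, $n_t(v)\le2n_{t^-}(v)-1$. By induction,

$$n_t(v)-1\le2\bigl(n_{t^-}(v)-1\bigr)\le n\,2^{\,2q(t)-1-\operatorname{depth}(v)}.$$

This proves (9) for $v$ and for both of its children. The root of every rebuilt subtree is such a child, so the claim follows.

For active $t$ we have $t/\pi(t)\le\min\{b/\delta,n\}$. So $t$ has at most $\kappa\le4L$ nonzero digits, and $q(t)\le4L(b-1)$.

Now present maximal subtrees with at most $B$ memories as leaves. This requires only free leaf splits in addition to the reroutes already counted. By (9), a node with more than $B$ memories has depth at most $\log(n/B)+2q(t)$. Every presented leaf therefore has depth at most

$$\log(n/B)+8L(b-1)+1\le\log(n/B)+S=D.$$

Only the waiting memories are lost, which completes the proof. ∎

### A.7 Computational time

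Here we prove Corollary 3.4. A $K$-balanced tree has depth $O(\log n)$, so we may take $D=O(\log n)$, and $L=\Omega(\log n)$. The proof of Theorem 3.1 then identifies $\Omega(n\log n)$ reroutes in expectation, counting at most $k\le\log n$ for any one key.

Discarding the reroutes of the first $n^{3/4}$ keys leaves $\Omega(n\log n)$. All of these occur when at least $n^{3/4}$ memories are stored. By $K$-balance and $B\le\sqrt n$, every leaf then has depth at least $\log_K(n^{3/4}/B)=\Omega(\log n)$. Each of these reroutes takes $\Omega(\log n)$ time, for an expected total of $\Omega(n\log^2n)$. Some fixed sequence attains at least this expectation. ∎
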